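# A Short Proof of the Motzkin-Straus Formulation for the Maximum $s$-Plex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Stozhkov, Buchanan, Butenko, and Boginski showed that, for every positive integer $s$, the $s$-plex number of a simple graph is determined by the maximum of a cubic function over the product of a simplex and a fractional $b$-matching polytope. Their proof combines the Motzkin-Straus theorem, the half-integrality of that polytope, and a case analysis of odd cycles. This paper proves the same theorem with none of these tools. One extremal choice of a vertex set, adapted from Favaron's work on domination, produces an $s$-plex, and one exchange of the order of summation shows that it is large enough. The method also proves the formulation for $s$-defective cliques, converts feasible points into $s$-plexes, and recovers Kogan's Turán-type bound.

**Keywords** Maximum $s$-plex problem, Motzkin-Straus formulation, clique relaxations, cubic optimization, domination, Turán's theorem.

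## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$, $n\ge1$, with $m$ edges and adjacency matrix $A_G$. Its complement $\bar G=(V,\bar E)$ has $\bar m$ edges, called the *missing edges*, and $\bar N(i)$ is the neighborhood of $i$ in $\bar G$. We write $e$ for the all-ones vector, $\Delta^n=\{x\in\mathbb R^n\mid e^Tx=1,\ x\ge0\}$ for the standard simplex, and $\operatorname{supp}(x)=\{i\mid x_i>0\}$.

In 1965, Motzkin and Straus [7] proved that the clique number $\omega(G)$ satisfies

$$1-\frac1{\omega(G)}=\max_{x\in\Delta^n}x^TA_Gx. \tag{1}$$

In 2020, Stozhkov, Buchanan, Butenko, and Boginski [11] found analogues of (1) for two relaxations of the clique concept. A set $S\subseteq V$ is

- an *$s$-defective clique* [12], for an integer $s\ge0$, if it contains at most $s$ missing edges;
- an *$s$-plex* [10], for an integer $s\ge1$, if $|S\cap\bar N(i)|\le s-1$ for all $i\in S$.

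The largest cardinalities of such sets are denoted by $\omega_s^d(G)$ and $\omega_s(G)$, respectively.

The formulations of [11] attach a *fake edge variable* $y_{ij}=y_{ji}\in[0,1]$ to each missing edge and maximize

$$f_G(x,y)=x^T\big(A_G+A_{\bar G}(y)\big)x,$$

where the $(i,j)$ entry of $A_{\bar G}(y)$ is $y_{ij}$ for $\{i,j\}\in\bar E$ and $0$ otherwise. The main theorem of [11], which is Theorem 2 both there and here, states that the maximum of $f_G$ over $\Delta^n\times P'_s(G)$ is $1-1/\omega_s(G)$, where

$$P'_s(G)=\Big\{y\in[0,1]^{\bar m}\ \Big|\ \sum_{j\in\bar N(i)}y_{ij}\le s-1\quad\forall i\in V\Big\}.$$

The obstacle is that $P'_s(G)$ can have fractional extreme points. The proof in [11] settles binary $y$ by means of (1) and then constructs an optimal solution with binary $y$. It relies on the theorem that the extreme points of $P'_s(G)$ are half-integral, with the fractional entries forming disjoint odd cycles [5]. It alternates support reduction with linear programming, and rules out a remaining odd cycle by redistributing its weight in a pattern of period three. The 5-cycle needs separate treatment.

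Later work has concentrated on regularization. Bomze, Rinaldi, and Zeffiro [2] treat $s$-defective cliques. Bellesso, Bomze, and Rinaldi [1] treat $s$-plexes, quoting Theorem 2 from [11] and again using half-integrality. Their conditions do not allow the penalty on fractional $y$ to tend to zero, so their characterization of maximizers does not give Theorem 2 as a limit. We know of no earlier proof other than the one in [11].

The proof given here never modifies $y$. For any $y\in P'_s(G)$, we show that each vertex set is dominated, in a weighted sense, by an $s$-plex that it contains (Lemma 2). Summing the first-order conditions in $x$ over such a dominating set bounds the objective (Lemma 1). These two short lemmas use no outside results, not even (1), which comes out as the case $s=1$.

Both lemmas have unweighted ancestors. Favaron [3] maximized $k|S|-|E(G[S])|$ to find a set $S$ that induces maximum degree less than $k$ and contains at least $k$ neighbors of every outside vertex; see also Puleo [9]. Lemma 2 applies her argument with real edge weights. For 0-1 matrices, the count in Lemma 1 appears in essence in Pandit and Kulkarni [8, Lemma 5]. Our contribution is to observe that the weights $1-y_{ij}$ make Favaron's set an $s$-plex, and that the two ideas together then prove the theorem.

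Section 2 proves both formulations and explains how to extract an $s$-plex from a feasible point. Section 3 applies the argument to lower bounds on $\omega_s(G)$, and Section 4 gives closing remarks.

## 2 Proofs of the generalized Motzkin-Straus formulations

Given $y\in[0,1]^{\bar m}$, let $Q=ee^T-A_G-A_{\bar G}(y)$. This matrix is symmetric and nonnegative, with entries

$$q_{ij}=\begin{cases}1,&\text{if } i=j,\\ 0,&\text{if }\{i,j\}\in E,\\ 1-y_{ij},&\text{if }\{i,j\}\in\bar E,\end{cases}$$

and $f_G(x,y)=1-x^TQx$ for $x\in\Delta^n$.

For a nonempty $S\subseteq V$, let $x^S\in\Delta^n$ be uniform on $S$, and let $y^S$ be the 0-1 indicator of the missing edges inside $S$. When $y=y^S$, the principal submatrix of $Q$ indexed by $S$ is the identity, so

$$f_G(x^S,y^S)=1-\frac1{|S|}. \tag{2}$$

This gives the easy direction of both formulations. For the other direction, say that a subset $S$ of $U\subseteq V$ *dominates* $U$ (with respect to $y$) if

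$$\sum_{j\in S}q_{ij}\ge1\qquad\forall i\in U. \tag{3}$$

The inequality is automatic for $i\in S$, because $q_{ii}=1$ and $Q$ is nonnegative.

**Lemma 1** *Let $y\in[0,1]^{\bar m}$. If every nonempty $U\subseteq V$ is dominated by a subset with at most $k$ vertices, then $f_G(x,y)\le1-1/k$ for all $x\in\Delta^n$.*

*Proof* Let $x$ minimize $x^TQx$ over $\Delta^n$, with value $\lambda\ge0$, and let $U=\operatorname{supp}(x)$. A small amount of mass can be moved in either direction between any two coordinates in $U$, so the partial derivatives $2(Qx)_j$, $j\in U$, are all equal. Since $\sum_{j\in U}x_j(Qx)_j=\lambda$, we have $(Qx)_j=\lambda$ for all $j\in U$. Let $S\subseteq U$ dominate $U$, with $|S|\le k$. Then

$$1=\sum_{i\in U}x_i\le\sum_{i\in U}x_i\sum_{j\in S}q_{ij}=\sum_{j\in S}(Qx)_j=\lambda|S|\le\lambda k.$$

Hence the maximum of $f_G(\cdot,y)$ over $\Delta^n$ is $1-\lambda\le1-1/k$. □

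### 2.1 The formulation for the maximum $s$-defective clique problem

This case is already easy in [11] and is not needed for Section 2.2. We include it for completeness. Let $D'_s(G)=\{y\in[0,1]^{\bar m}\mid e^Ty\le s\}$.

**Theorem 1 (Formulation for $s$-defective clique [11])** *For every integer $s\ge0$,*

$$1-\frac1{\omega_s^d(G)}=\max_{(x,y)\in\Delta^n\times D'_s(G)}f_G(x,y).$$

*Proof* If $S$ is a maximum $s$-defective clique, then $y^S\in D'_s(G)$, so the value on the left is attained by (2).

For fixed $x$, the function $f_G$ is affine in $y$ with coefficients $2x_ix_j\ge0$. It is maximized over $D'_s(G)$ by setting the $\min\{s,\bar m\}$ variables with the largest coefficients to 1 and the others to 0. It therefore suffices to bound $f_G$ for binary $y\in D'_s(G)$, in which case $Q$ is a 0-1 matrix.

Given a nonempty $U\subseteq V$, take an inclusion-maximal $S\subseteq U$ with $q_{ij}=0$ for all distinct $i,j\in S$. By maximality, $S$ dominates $U$. Each missing edge inside $S$ has $y_{ij}=1$, so there are at most $s$ of them. Lemma 1 now applies with $k=\omega_s^d(G)$. □

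### 2.2 The formulation for the maximum $s$-plex problem

For fractional $y$, we replace the inclusion-maximal set by a maximizer of a weighted version of Favaron's function.

**Lemma 2** *Let $s\ge1$ be an integer and $y\in P'_s(G)$. Every nonempty $U\subseteq V$ is dominated by an $s$-plex $S\subseteq U$.*

*Proof* Among the subsets of $U$ that maximize

$$\phi(S)=|S|-\sum_{i,j\in S,\ i<j}q_{ij},$$

let $S$ be one with the fewest vertices.

Adding a vertex $i\in U\setminus S$ changes $\phi$ by $1-\sum_{j\in S}q_{ij}$. This change cannot be positive, so $S$ dominates $U$.

Deleting a vertex $i\in S$ must strictly decrease $\phi$, so

$$\sum_{j\in S\setminus\{i\}}q_{ij}<1. \tag{4}$$

Since $q_{ij}+y_{ij}=1$ on missing edges, every $i\in S$ satisfies

$$|S\cap\bar N(i)|=\sum_{j\in S\cap\bar N(i)}q_{ij}+\sum_{j\in S\cap\bar N(i)}y_{ij}<1+(s-1)=s. \tag{5}$$

The left side is an integer, so it is at most $s-1$. Thus $S$ is an $s$-plex. □

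**Theorem 2 (Formulation for $s$-plex [11])** *For every integer $s\ge1$,*

$$1-\frac1{\omega_s(G)}=\max_{(x,y)\in\Delta^n\times P'_s(G)}f_G(x,y),$$

*and the maximum is attained at a point with binary $y$.*

*Proof* If $S$ is a maximum $s$-plex, then the binary vector $y^S$ lies in $P'_s(G)$, and $(x^S,y^S)$ attains the value on the left by (2). Conversely, for any $y\in P'_s(G)$, Lemma 2 shows that Lemma 1 applies with $k=\omega_s(G)$. □

The proof of the main theorem is now complete. The following example shows how Lemma 2 handles the exceptional case of [11].

*Example 1* Let $\bar G$ be the cycle $1,2,3,4,5$, let $s=2$, and let $y=\frac12e$. Then $\phi(S)$ is $|S|$ minus half the number of missing edges inside $S$. For $U=V$, its maximum $5/2$ is attained by $V$, by all four-element sets, and by the rotations of $\{1,2,4\}$. Only the last of these are 2-plexes, and they are the ones selected by the rule of fewest vertices. The set $\{1,2,4\}$ is the one constructed by hand in [11, Lemma 4].

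### 2.3 Computing an $s$-plex from a feasible solution

As in [11, Section 2.3], a feasible point need not be optimal to yield an $s$-plex. Let $\chi^S$ denote the 0-1 indicator vector of $S$.

Given $(x,y)\in\Delta^n\times P'_s(G)$, put $x^1=x$. While $x^k\ne0$, use Lemma 2 to choose an $s$-plex $S_k$ that dominates $\operatorname{supp}(x^k)$. This set is nonempty by (3), and we put

$$t_k=\min_{i\in S_k}x^k_i>0,\qquad x^{k+1}=x^k-t_k\chi^{S_k}\ge0.$$

The support shrinks in each round, so there are at most $n$ rounds.

**Proposition 1** *A largest set $C$ among the $S_k$ satisfies $|C|\ge\lceil1/(1-f_G(x,y))\rceil$.*

*Proof* We have $x=\sum_kt_k\chi^{S_k}$, and hence $\sum_kt_k|S_k|=1$. If $k\le l$, then $S_l\subseteq\operatorname{supp}(x^k)$, so (3) gives

$$(\chi^{S_l})^TQ\chi^{S_k}\ge|S_l|\ge\frac{|S_k|\,|S_l|}{|C|}.$$

The two outer expressions are symmetric in $k$ and $l$, so the inequality between them holds for all pairs. Multiplying by $t_kt_l$ and summing gives $1-f_G(x,y)=x^TQx\ge1/|C|$. □

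Finding the sets $S_k$ does not require global maximization of $\phi$, because the proof of Lemma 2 uses only single additions and deletions. The usual threshold dynamics (cf. [4]) suffices. Start from $S=\emptyset$, add a vertex of $U$ if this increases $\phi$, and delete a vertex if this does not decrease $\phi$. Each move increases $(\phi(S),-|S|)$ lexicographically, so the search stops, and it stops at a set satisfying (3) and (4).

If $Ny$ is integral for a positive integer $N$, each addition gains at least $1/N$. Since $\phi(\emptyset)=0$ and $\phi\le n$, there are at most $Nn$ additions, and no more deletions than additions.

## 3 Turán-type and other lower bounds on the $s$-plex number

The degree constraints on $y$ were used only to pass from (4) to (5). For one vector $y$, which need not be feasible, they are unnecessary.

**Theorem 3** *For every integer $s\ge1$ and every $x\in\Delta^n$,*

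$$1-\frac1{\omega_s(G)}\ge x^TA_Gx+\frac{s-1}{s}\,x^TA_{\bar G}x. \tag{6}$$

*Proof* Take $y=\frac{s-1}{s}e$, so that $q_{ij}=1/s$ on missing edges. The set $S$ chosen in the proof of Lemma 2 still dominates $U$ and satisfies (4), which now reads $|S\cap\bar N(i)|<s$. Thus $S$ is an $s$-plex, and Lemma 1 applies with $k=\omega_s(G)$. □

Setting $x=e/n$ in (6) and using $2m+2\bar m=n^2-n$, we obtain

$$\omega_s(G)\ge\frac{sn}{s+\bar d},\qquad\text{where }\bar d=\frac{2\bar m}{n}.$$

This is Kogan's bound [6] on the $(s-1)$-independence number of $\bar G$. For $s=1$ it is Turán's bound.

The spectral and degree-based bounds of [11, Theorems 7 and 8] assume that $V$ is not an $s$-plex. They have the form (6), with $x$ a Perron vector or the degree vector scaled to sum to one, and with the coefficient $(s-1)/(n-1-\delta(G))$ in place of $(s-1)/s$. Here $\delta(G)$ is the minimum degree. The assumption gives $n-1-\delta(G)\ge s$, so (6) implies both bounds. Its coefficient is strictly larger when $n-1-\delta(G)>s\ge2$.

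## 4 Conclusion

The cubic formulation of the maximum $s$-plex problem can be proved exact without any knowledge of the extreme points of its feasible region. A smallest maximizer of $\phi$ is dominating because no vertex is worth adding, and it is an $s$-plex because every deletion is costly. Summing the first-order conditions over this set finishes the proof.

Lemma 1 does not depend on the clique relaxation under study. A natural next question is which other hereditary cluster models admit linear constraints on $y$ for which an analogue of Lemma 2 holds.
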